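# Distributed GNEP Algorithms without Multiplier Sharing: Global Convergence under General Convex Shared Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that compete under shared constraints can seek a Generalized Nash Equilibrium (GNE) while keeping their Lagrange multipliers private. Primal–dual dynamics of this kind are known to converge for strongly monotone games with linear shared equalities. With shared inequalities and unequal initial multipliers, convergence is known only for quadratic games with linearly independent linear constraints, and only when every constraint is active in the limit.

This work removes these restrictions. Under Slater's condition, I prove that the same dynamics converge to a GNE from every initial condition, for every strongly monotone game with convex individual constraints, linear shared equalities, and separable convex shared inequalities. For linear constraints, feasibility alone is enough. Separability is the exact boundary: every smooth nonseparable convex constraint function produces a periodic orbit in some strongly monotone quadratic game. I then add one discount term, which requires no further communication and leaves the equilibria unchanged. It restores global convergence for nonseparable convex constraints. Extensions cover merely monotone games and a discretization with a constant step size.

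## 1. Introduction

Many multi-agent systems are better described by an equilibrium than by an optimum. Consider a team of robots, each with its own target. If the robots must stay within radio range of one another, the positions available to one robot depend on the positions of the others. Such a game is a Generalized Nash Equilibrium Problem (GNEP). Its shared constraints are often nonlinear inequalities, and the agents do not know in advance which of them will be active.

In a distributed primal–dual algorithm, each agent holds its own multiplier for each shared constraint. Forcing these copies to agree costs communication and restricts the outcome to variational GNEs (v-GNEs). If the copies are left alone, every KKT point of the game is an equilibrium of the dynamics, but the dynamics need not be monotone. This paper studies when they still converge.

### 1.1 Related Work

The theory of games with shared constraints goes back to [4] and is surveyed in [5]. Among centralized methods, [7] obtained non-variational equilibria from a family of variational inequalities with agent-specific prices. Distributed methods have mainly targeted v-GNEs. In particular, [8] and [9] enforced multiplier consensus in discrete and continuous time, respectively. For nonlinear coupling constraints, [10] recently analyzed a discrete-time primal–dual scheme, and [11] gave a purely primal method, with rates, for the v-GNE of a strongly monotone game.

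The closest works are the thesis of Yin [1] and the paper of Yin, Hong, and Elia [2]. They proposed primal–dual dynamics without multiplier exchange and proved convergence under linear shared equalities [1, Theorem 4]. For linear shared inequalities, [1] showed that the differences between multipliers converge and that trajectories are bounded. Subsequently, [3] proved convergence under a condition on the limit of these differences. It left open both the removal of that condition and the case of nonquadratic costs. General convex shared constraints are listed as future work in [1]. Table 1 compares the results.

| Result | Game | Shared constraints | Conclusion |
|---|---|---|---|
| [1, 2] | Strongly monotone | Linear equalities | Convergence to a GNE |
| [1] | Strongly monotone, quadratic | Linear inequalities of full row rank | Bounded trajectories |
| [3] | Strongly monotone, quadratic | Linear inequalities of full row rank | Convergence, if the limiting differences admit an equilibrium with all constraints active |
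| Theorem 1, same dynamics | Strongly monotone | Linear equalities and separable convex inequalities | Convergence to a GNE |
| Theorem 1, with discount | Strongly monotone | Linear equalities and convex inequalities | Convergence to a GNE |
| Theorems 3 and 4 | Monotone, bounded feasible set | Linear equalities and convex inequalities | Convergence to the set of GNEs |

*Table 1: Guarantees from arbitrary initial multipliers, without multiplier exchange.*

### 1.2 The Contribution of this Paper

1. I prove global convergence of the unmodified dynamics of [1] under separable convex shared constraints, with no condition on rank or on the active set (Theorem 1). This answers both questions of [3].
2. I show that separability characterizes the constraint functions for which those dynamics always converge (Theorem 2).
3. I introduce a discount that gives global convergence without separability (Theorem 1) and keeps non-variational equilibria attainable (Proposition 1).
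4. I extend the method to merely monotone games (Theorem 3) and to discrete time, with one exchange of decisions per iteration (Theorem 4).

## 2. Preliminaries

### 2.1 Notation

Norms are Euclidean, $P_K$ is the projection onto a closed convex set $K$, and $C$ denotes a constant that may change from line to line. For $b\ge0$, let $[a]^+_b=a$ if $b>0$, and let $[a]^+_0=\max\{0,a\}$. For all $b,b'\ge0$,

$$(b-b')\,[a]_b^+\le (b-b')\,a,\qquad |[a]^+_b|\le|a|. \tag{1}$$

Differential inequalities are understood to hold for almost every time.

### 2.2 Generalized Nash Equilibrium Problems (GNEPs)

Agent $v\in\{1,\dots,N\}$ chooses $z_v\in\mathbb R^{n_v}$, and $z\in\mathbb R^n$ is the joint decision. The feasible set is

$$\Omega=\{z \mid g^i(z)\le0 \text{ for } i=1,\dots,p,\quad \psi(z):=Az-c=0\},\qquad A\in\mathbb R^{o\times n}.$$

Each scalar constraint is held by a nonempty group of agents and depends only on their decisions. An individual constraint is one whose group has a single member. Let $\mathcal I_v$ and $\mathcal J_v$ index the inequalities and equalities held by agent $v$. This agent solves

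$$\min_{z_v} f_v(z_v,z_{-v})\quad\text{s.t.}\quad g^i(z)\le0\ \ (i\in\mathcal I_v),\qquad \psi^j(z)=0\ \ (j\in\mathcal J_v). \tag{2}$$

A GNE solves all $N$ problems simultaneously. The pseudo-gradient is $F=(\nabla_{z_v}f_v)_v$. A v-GNE is a solution of $VI(\Omega,F)$, that is, a point $z^\star\in\Omega$ with $F(z^\star)^\top(z-z^\star)\ge0$ for all $z\in\Omega$.

The game is monotone if $(z-z')^\top(F(z)-F(z'))\ge0$ for all $z,z'$. It is strictly monotone if this quantity is positive for $z\ne z'$, and strongly monotone if it is at least a fixed positive multiple of $\|z-z'\|^2$.

**Assumption 1.** $F$ is monotone and locally Lipschitz. Each $g^i$ is convex and has a locally Lipschitz gradient.

**Assumption 2 (Slater).** Some point of $\Omega$ satisfies $g^i<0$ for every non-affine $g^i$.

**Assumption 3 (Growth).** There is $\delta>0$ such that $z^\top F(z)\ge\delta\|z\|^2-C$ for all $z$.

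For linear constraints, Assumption 2 only says that $\Omega\ne\emptyset$. Every strongly monotone game is strictly monotone and satisfies Assumption 3.

With $L_v=f_v+\sum_{i\in\mathcal I_v}\lambda_v^ig^i+\sum_{j\in\mathcal J_v}\nu_v^j\psi^j$, the KKT system is

$$\nabla_{z_v}L_v=0,\qquad \psi(z)=0,\qquad 0\le\lambda^i_v\perp g^i(z)\le0\qquad\text{for all } v \text{ and } i\in\mathcal I_v. \tag{3}$$

Monotonicity makes $f_v$ convex in $z_v$, so (3) implies that $z$ is a GNE. The converse holds when each problem (2) satisfies a constraint qualification [5, Section 4.2]. I write $X=(z,(\lambda_v)_v,(\nu_v)_v)$ for the decisions together with all multipliers.

**Definition 1.** A constraint function is *separable* if $g^i(z)=\sum_v g^i_v(z_v)$.

Each summand inherits convexity and smoothness from $g^i$. Linear constraints and individual constraints are separable. The range constraint $\|z_1-z_2\|^2\le1$ is not.

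### 2.3 Projected Dynamical System (PDS)

A PDS on a polyhedron $K$ has the form $\dot x=\Pi_K(x,-M(x))$, where $\Pi_K(x,\cdot)$ projects onto the tangent cone at $x$. If $M$ is Lipschitz, each initial point in $K$ has a unique absolutely continuous solution on $[0,\infty)$ [16, Theorem 2.5]. By truncation, a locally Lipschitz $M$ gives a unique maximal solution, which is global unless it becomes unbounded in finite time.

I will compare the algorithms with limiting systems, as in the classical theory of asymptotically autonomous equations [21]. The following elementary form of that principle is enough.

**Lemma 1 (Vanishing Perturbations).** *Let $Y$ be a subset of a Euclidean space and let $Y_0\subseteq Y$ be compact. Let $T:Y_0\to Y$ and $V:Y\to\mathbb R$ be continuous. Suppose that on $Y_0$ we have $V\ge0$ and $V\circ T\le V$, the latter being strict wherever $V>0$. If $\xi_k\in Y_0$ and $\xi_{k+1}-T(\xi_k)\to0$, then $V(\xi_k)\to0$.*

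*Proof of Lemma 1.* Let $a=\limsup V(\xi_k)$. Choose a subsequence along which $V(\xi_{k+1})\to a$ and $\xi_k\to\bar\xi$. Along it $\xi_{k+1}\to T(\bar\xi)$, so $V(T(\bar\xi))=a\ge V(\bar\xi)$. This forces $V(\bar\xi)=0$, and then $a=0$. ∎

## 3. Convex Shared Constraints

### 3.1 A Fully Distributed Algorithm

Let $z^i$ collect the coordinates on which $g^i$ depends. If $g^i$ is separable, set $\sigma^i=0$. Otherwise, let $\sigma^i\ge0$ be a locally Lipschitz function of $z^i$ with $\|\nabla^2g^i\|\le\sigma^i$ almost everywhere. Such a function exists under Assumption 1, and a constant will do for a quadratic constraint. The function $\sigma^i$ is part of the description of the constraint, and $\kappa>0$ is a public constant.

> **Algorithm 1: Continuous-time dynamics for each agent $v$**
>
> **Input:** arbitrary $z_v(0)$, $\nu_v(0)$, and $\lambda_v(0)\ge0$. Set $\ell^i(0)=1$.
>
> 1. $\dot z_v=-\nabla_{z_v}L_v(z,\lambda_v,\nu_v)$.
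> 2. $\dot\nu_v^j=\psi^j(z)$ for $j\in\mathcal J_v$.
> 3. $\dot\ell^i=\kappa\,\sigma^i(z^i)\,\|\dot z^i\|$ and $\epsilon^i=\dot\ell^i/\ell^i$ for $i\in\mathcal I_v$.
> 4. $\dot\lambda_v^i=\big[g^i(z)-\epsilon^i\lambda_v^i\big]^+_{\lambda_v^i}$ for $i\in\mathcal I_v$.

Without the discount $\epsilon^i\lambda^i_v$, these are the dynamics of [1, Sections 3.2 and 3.3], which I call *undiscounted*. **When all constraints are separable, Algorithm 1 is exactly the algorithm of [1–3].**

The variable $\ell^i$ measures the weighted length of a path that the agent already observes in order to evaluate $g^i$. All agents holding the constraint therefore compute the same $\ell^i$, and only decisions are exchanged. The discount resembles the error-proportional leakage used in adaptive control [22]. Its role here comes from the bound

$$\|\nabla g^i(z(t))-\nabla g^i(z(s))\|\le\frac{\ell^i(t)-\ell^i(s)}{\kappa},\qquad s\le t, \tag{4}$$

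which follows by integrating Line 3.

**Lemma 2 (Well-Posedness and KKT Consistency).** *Under Assumption 1, Algorithm 1 has a unique maximal solution. A state $(X,\ell)$ is an equilibrium if and only if $X$ satisfies (3).*

*Proof of Lemma 2.* After Line 1 is substituted into Lines 3 and 4, the algorithm is a PDS with a locally Lipschitz field on $\{\lambda_v\ge0,\ \ell^i\ge1\}$. If $\dot z=0$, then $\dot\ell^i=\epsilon^i=0$. Finally, $[g^i(z)]^+_{\lambda^i_v}=0$ is equivalent to $0\le\lambda_v^i\perp g^i(z)\le0$. ∎

### 3.2 Multiplier Deviations

I use the decomposition introduced in [1]. For each inequality, let $\lambda^i$ be a copy of its multiplier with the smallest initial value, and let $\Delta^i_v=\lambda^i_v-\lambda^i$. For the equalities, let $\nu(t)=\int_0^t\psi(z(s))\,ds$, so that $\nu^j_v=\nu^j+\nu_v^j(0)$.

Along a given trajectory, define a map $F_t:\mathbb R^n\to\mathbb R^n$ by

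$$\begin{aligned}(F_t(y))_v&=F_v(y)+\sum_{i\in\mathcal I_v\text{ separable}}\Delta_v^i(t)\,\nabla g_v^i(y_v)+u_v(t),\\ u_v(t)&=\sum_{i\in\mathcal I_v\text{ nonseparable}}\Delta_v^i(t)\,\nabla_{z_v}g^i(z(t))+\sum_{j\in\mathcal J_v}\nu_v^j(0)\,\nabla_{z_v}\psi^j.\end{aligned}\tag{5}$$

The reduced state $x=(z,\lambda,\nu)$ lies in $K=\mathbb R^n\times\mathbb R^p_{\ge0}\times\mathbb R^o$ and satisfies

$$\dot z=-F_t(z)-\sum_i\lambda^i\nabla g^i(z)-A^\top\nu,\qquad \dot\lambda^i=[g^i(z)-\epsilon^i\lambda^i]^+_{\lambda^i},\qquad\dot\nu=\psi(z). \tag{6}$$

**Lemma 3 (Decay of the Deviations).** *Under Assumption 1, each $\ell^i\Delta^i_v$ is nonnegative and nonincreasing. Moreover, $F_t-F$ is monotone, and $u$ is bounded on the maximal interval of existence.*

*Proof of Lemma 3.* Applying (1) to both multipliers gives $\frac{d}{dt}(\Delta_v^i)^2\le-2\epsilon^i(\Delta_v^i)^2$. Hence $(\ell^i\Delta^i_v)^2$ is nonincreasing. In particular, a deviation that reaches zero stays there, so it never becomes negative. It follows that $F_t-F$ is the gradient of a convex function. For a nonseparable constraint, (4) gives

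$$\Delta_v^i(t)\,\|\nabla g^i(z(t))\|\le\frac{\Delta_v^i(0)}{\ell^i(t)}\Big(\|\nabla g^i(z(0))\|+\frac{\ell^i(t)-1}{\kappa}\Big)\le\Delta_v^i(0)\Big(\|\nabla g^i(z(0))\|+\frac1\kappa\Big).$$

Thus $u$ is bounded. ∎

### 3.3 Convergence Analysis

The boundedness proof in [1] uses a bilinear cross term, and it relies on an affine $F$ and a constraint matrix of full row rank. I replace the cross term by a moving center that stays near a Slater point.

**Lemma 4 (Boundedness).** *Under Assumptions 1–3, the solution exists for all $t\ge0$, and $X(t)$ is bounded.*

*Proof of Lemma 4.* The estimates below hold on the maximal interval, with constants independent of time.

**1. Splitting the constraints.** Let $I^=$ index the inequalities that vanish identically on $\Omega$, and let $I^<$ index the rest. By Assumption 2, those in $I^=$ are affine, so they carry no discount. Averaging feasible points gives $\hat z\in\Omega$ with $g^i(\hat z)<0$ for all $i\in I^<$.

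Write the constraint functions in $I^=$, stacked with $\psi$, as $E(z-\hat z)$. Their multiplier $\pi=((\lambda^i)_{i\in I^=},\nu)$ lies in the cone $\mathcal C=\mathbb R_{\ge0}^{I^=}\times\mathbb R^o$. Put $r=\|z-\hat z\|$. By (1),

$$(\pi-\pi')^\top\dot\pi\le(\pi-\pi')^\top E(z-\hat z)\quad\text{for all }\pi'\in\mathcal C,\qquad \|\dot\pi\|\le\|E\|\,r. \tag{7}$$

Let $q=E^\top\pi$ and $\mathcal C_0=\mathcal C\cap\ker E^\top$. Hoffman's theorem [19] bounds the distance to the solution set of a consistent linear system by a constant times the violation of that system. Here it gives $\operatorname{dist}(\pi,\mathcal C_0)\le C\|q\|$. We also have $\|q\|\le\|E\|\operatorname{dist}(\pi,\mathcal C_0)$.

**2. Uniform growth.** Let $\|y-\hat z\|\le1$. Monotonicity of $F$ gives

$$2(z-y)^\top F(z)=z^\top F(z)+(z-2y)^\top F(z)\ge z^\top F(z)+(z-2y)^\top F(2y).$$

By Lemma 3, $(z-y)^\top(F_t-F)(z)\ge(z-y)^\top(F_t-F)(y)\ge-C(1+r)$. Assumption 3 then yields

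$$(z-y)^\top F_t(z)\ge\tfrac\delta4r^2-C. \tag{8}$$

**3. Lyapunov function.** Choose $\rho\in(0,1]$ and $\eta>0$ such that $\rho\|E\|^2\le\delta/16$ and such that $g^i\le-\eta$ within distance $\rho$ of $\hat z$ for all $i\in I^<$. Define

$$y=\hat z-\frac{\rho\,q}{\sqrt{1+\|q\|^2}},\qquad W=\tfrac12\|z-y\|^2+\tfrac12\sum_{i\in I^<}(\lambda^i)^2+\tfrac12\operatorname{dist}(\pi,\mathcal C_0)^2.$$

The map $q\mapsto q/\sqrt{1+\|q\|^2}$ is 1-Lipschitz, so (7) gives $\|\dot y\|\le\delta r/16$. Hence $|(z-y)^\top\dot y|\le\frac\delta8r^2+C$. By (6), (8), and convexity of $g^i$,

$$\tfrac{d}{dt}\tfrac12\|z-y\|^2\le C-\tfrac\delta8r^2+\sum_{i\in I^<}\lambda^i\big(g^i(y)-g^i(z)\big)-q^\top(z-y).$$

Since $\epsilon^i\ge0$, we have $\lambda^i\dot\lambda^i\le\lambda^ig^i(z)$. Taking $\pi'=P_{\mathcal C_0}(\pi)$ in (7) gives

$$\tfrac{d}{dt}\tfrac12\operatorname{dist}(\pi,\mathcal C_0)^2\le q^\top(z-\hat z).$$

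Add these inequalities and use $q^\top(y-\hat z)\le\rho-\rho\|q\|$. The result is

$$\dot W\le C-\tfrac\delta8r^2-\eta\sum_{i\in I^<}\lambda^i-\rho\|q\|.$$

By Step 1, the right side is negative whenever $W$ is large enough. Thus $W$ is bounded, and so are $z$, $q$, and $(\lambda^i)_{i\in I^<}$.

**4. Redundant constraints.** Suppose that a direction $d$ satisfies $Ad=0$ and $d^\top\nabla g^i\le0$ for all $i\in I^=$. Then $\hat z+sd\in\Omega$ for small $s>0$, so $d^\top\nabla g^i=0$ for all $i\in I^=$. By Farkas' lemma, $-\nabla g^i\in E^\top\mathcal C$ for each such $i$. Hence $\mathcal C_0$ contains a vector whose $i$-th entry is at least 1. Summing over $i$ gives $\pi^\circ\in\mathcal C_0$ whose entries on $I^=$ are all at least 1.

Write $\pi=\pi_0+\pi_1$ with $\pi_0\in\ker E^\top$ and $\pi_1\perp\ker E^\top$. Since $q$ is bounded, $\|\pi_1\|\le R$ for some constant $R$. Then $\pi'=\pi_1+R\pi^\circ$ belongs to $\mathcal C$, and $\pi-\pi'\in\ker E^\top$. By (7),

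$$\tfrac{d}{dt}\tfrac12\|\pi_0-R\pi^\circ\|^2=(\pi-\pi')^\top\dot\pi\le0.$$

Therefore $x$ is bounded, and by Lemma 3 so is $X$. Each $\dot\ell^i$ is then bounded, so the solution is global. ∎

**Lemma 5 (Convergence of the Perturbation).** *Under Assumptions 1–3, each $\Delta^i_v(t)$ decreases to a limit $\bar\Delta^i_v\ge0$, and $\int_t^{t+1}\epsilon^i\to0$. Moreover, $F_t$ converges uniformly on bounded sets to a locally Lipschitz map $\bar F$ such that $\bar F-F$ is monotone.*

*Proof of Lemma 5.* The first claim follows from Lemma 3, because $\ell^i$ is nondecreasing. For each nonseparable constraint there are two cases.

- If $\ell^i$ is bounded, then $\epsilon^i$ is integrable, and $\nabla g^i(z(t))$ converges by (4).
- If $\ell^i\to\infty$, then $\Delta^i_v\to0$ by Lemma 3. By Lemma 4, $\dot\ell^i$ and $\nabla g^i(z(t))$ are bounded. Hence $\epsilon^i\to0$ and $\Delta^i_v\nabla g^i(z(t))\to0$.

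In both cases $\int_t^{t+1}\epsilon^i\to0$, and the corresponding term of $u(t)$ converges. The remaining claims follow from (5). ∎

The limit $\bar F$ depends on the trajectory. It defines the *frozen system*

$$\dot x=\Pi_K(x,-M(x)),\qquad M(x)=\Big(\bar F(z)+\sum_i\lambda^i\nabla g^i(z)+A^\top\nu,\ -g(z),\ -\psi(z)\Big). \tag{9}$$

Its equilibrium set $S$ is closed and consists of the KKT points of $VI(\Omega,\bar F)$, a parameterized problem of the kind used in [7]. Let $D^i(z,z')=g^i(z')-g^i(z)-\nabla g^i(z)^\top(z'-z)\ge0$. For $x,x'\in K$,

$$\begin{aligned}(x-x')^\top(M(x)-M(x'))&=(z-z')^\top(\bar F(z)-\bar F(z'))+\sum_i\big(\lambda^iD^i(z,z')+\lambda'^iD^i(z',z)\big)\\&\ge(z-z')^\top(F(z)-F(z')).\end{aligned}\tag{10}$$

Suppose that $\dot x=\Pi_K(x,-M(x)-e(t))$ and that $x'$ solves (9). Then (1) and (10) give

$$\tfrac{d}{dt}\tfrac12\|x-x'\|^2\le-(z-z')^\top(F(z)-F(z'))+\|e\|\,\|x-x'\|. \tag{11}$$

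The next lemma is a variant of the standard analysis of primal–dual dynamics [12].

**Lemma 6 (The Frozen System).** *Let Assumptions 1–3 hold.*

*(a) $S$ is nonempty, and the flow $\Phi_t$ of (9) is globally defined and nonexpansive.*

*(b) If $F$ is strictly monotone, then $\operatorname{dist}(\Phi_1(x),S)<\operatorname{dist}(x,S)$ for every $x\in K\setminus S$.*

*Proof of Lemma 6.* (a) A continuous variational inequality on a closed convex set $\Omega$ is solvable if $\{z\in\Omega\mid\bar F(z)^\top(z-\hat z)<0\}$ is bounded for some $\hat z\in\Omega$ [17, Proposition 2.2.3]. This condition holds by the limit of (8). A solution $z^\star$ minimizes the linear function $\bar F(z^\star)^\top z$ over $\Omega$. Under Assumption 2, this convex program has KKT multipliers [18, Theorems 28.2 and 28.3], so $S\ne\emptyset$. The other claims follow from (11) with $e=0$.

(b) Let $x^\star\in S$ be nearest to $x$. If the claim fails, then $\|\Phi_t(x)-x^\star\|$ is constant on $[0,1]$. By (11) and continuity, the primal part $z(t)$ of $\Phi_t(x)$ satisfies

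$$(z(t)-z^\star)^\top\big(F(z(t))-F(z^\star)\big)=0,\qquad 0\le t\le1. \tag{12}$$

By strict monotonicity, $z(t)$ is constant. The multipliers are then driven by constants, so $\Phi_t(x)=x+t\,\Pi_K(x,-M(x))$ for small $t$. A segment that lies on a sphere is a single point. Hence $\Pi_K(x,-M(x))=0$ and $x\in S$, a contradiction. ∎

**Theorem 1 (Global Convergence).** *Let Assumptions 1 and 2 hold. Suppose that the game is strongly monotone or, more generally, strictly monotone with Assumption 3. For every $\kappa>0$ and every initial condition, Algorithm 1 has the following properties.*

*(a) $X(t)$ is bounded, and all its limit points satisfy the KKT system (3).*

*(b) $z(t)$ converges to a GNE $z^\star$.*

*(c) If the gradients of the equalities and of the active inequalities are linearly independent at $z^\star$, then every multiplier converges.*

*In particular, if all $g^i$ are separable, these conclusions hold for the undiscounted dynamics of [1–3].*

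*Proof of Theorem 1.* Boundedness is Lemma 4.

**1. Tracking the frozen system.** System (6) is (9) with a perturbation $e(t)$ whose blocks are $(F_t-\bar F)(z(t))$, $(\epsilon^i\lambda^i)_i$, and $0$. By (11) and Lemmas 4 and 5,

$$\max_{0\le s\le1}\|x(t+s)-\Phi_s(x(t))\|\le\int_t^{t+1}\|e\|\longrightarrow0. \tag{13}$$

Apply Lemma 1 with $\xi_k=x(k)$, $T=\Phi_1$, and $V=\operatorname{dist}(\cdot,S)$. Its hypotheses hold by Lemma 6 and (13). Thus $\operatorname{dist}(x(k),S)\to0$. Since the frozen flow does not increase the distance to $S$, (13) gives $\operatorname{dist}(x(t),S)\to0$.

**2. Complementarity for every agent.** Let $t_k\to\infty$ and $X(t_k)\to\bar X$. Then $x(t_k)\to\bar x\in S$ and $\bar\lambda^i_v=\bar\lambda^i+\bar\Delta^i_v$. By (5) and (9), $\bar X$ satisfies stationarity and feasibility, and $\bar\lambda^ig^i(\bar z)=0$. It remains to prove that $\bar\Delta_v^i\,g^i(\bar z)=0$.

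Suppose that $\bar\Delta^i_v>0$. Then $\lambda_v^i(t)\ge\bar\Delta^i_v>0$ at all times, so the projection in Line 4 never acts on this multiplier. Therefore

$$\lambda^i_v(t_k+1)-\lambda^i_v(t_k)=\int_{t_k}^{t_k+1}\big(g^i(z)-\epsilon^i\lambda_v^i\big)\,dt.$$

Since $\bar x$ is fixed by the nonexpansive flow $\Phi_s$, (13) shows that $x(t_k+s)\to\bar x$ uniformly for $s\in[0,1]$. As $\Delta_v^i$ converges, the left side tends to zero. By Lemma 5, the right side tends to $g^i(\bar z)$. Hence $g^i(\bar z)=0$, which proves (a).

**3. Conclusion.** By (11) and strict monotonicity, all points of $S$ have the same primal part $z^\star$. Thus $z(t)\to z^\star$, which is a GNE by (a). Under linear independence, the stationarity equation determines the multipliers, so $S$ is a single point. Then $x(t)$ converges, and so does $X(t)$. ∎

**Remark 1.** Theorem 4 of [1] is stated under a different constraint qualification, and its proof starts from an equilibrium with the given deviations. When no inequality is shared, (6) coincides with (9). Such an equilibrium then gives boundedness and stability directly through (11), and the argument above needs no Slater point. That theorem is therefore recovered.

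With shared inequalities, the equilibrium set attracts every trajectory, but it need not be Lyapunov stable.

**Example 1 (Harker's Game [6]).** Let $F=(2z_1+\frac83z_2-34,\ \frac54z_1+2z_2-\frac{97}4)$, with $0\le z_v\le10$ and the shared constraint $z_1+z_2\le15$. The game is strongly monotone. Its GNEs are $(5,9)$ and the points $(9+s,6-s)$ with $0\le s\le1$.

On this segment the shared multipliers satisfy $\lambda_1\le2s/3$ and $\lambda_2=1+3s/4$, so $\lambda_2-\lambda_1\ge1$. By Lemma 3 and Theorem 1, every trajectory with $0\le\lambda_2(0)-\lambda_1(0)<1$ has $z(t)\to(5,9)$. Some of these trajectories start arbitrarily close to the equilibrium $z=(9,6)$, $(\lambda_1,\lambda_2)=(0,1)$. All constraints are inactive at their limit, which is a case excluded in [3].

### 3.4 Non-Variational Equilibria

The discount shrinks the deviations, so one may ask whether it always leads to a v-GNE. It does not.

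Suppose that $F$ is $C^1$ and $g$ is $C^2$. At a KKT point $X^\star$, let $H$ be the Jacobian of $(\nabla_{z_v}L_v)_v$ with respect to $z$. Let the rows of $B$ be the gradients of the equalities and of the active inequalities. Call $X^\star$ *regular* if all multipliers of active inequalities are positive and

$$J=\begin{bmatrix}-H&-B^\top\\B&0\end{bmatrix}$$

is Hurwitz. The latter holds, for example, if $H+H^\top\succ0$ and $B$ has full row rank.

**Proposition 1 (Regular Equilibria Remain Stable).** *Let $X^\star$ be regular, and let $\kappa$ be small enough. If $r=\|X(0)-X^\star\|$ is small enough, then $\|X(t)-X^\star\|\le Cr$ for all $t$, and $X(t)$ converges exponentially to a KKT point. If $z^\star$ is not a v-GNE, then an open set of initial conditions leads to non-variational GNEs.*

*Proof of Proposition 1.* Take $\kappa\le1$. Choose a ball $U$ around $X^\star$ on which the inactive constraints are at most $-\eta<0$ and the active multipliers are positive. While $X\in U$, the inactive multipliers reach zero within time $r/\eta$ and stay there. The speed of $X$ is bounded in $U$, so $X$ moves by $O(r)$ during this time.

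Afterwards, let $y$ collect $z$ and one multiplier for each row of $B$. Let $\theta$ collect the deviations of the other copies from these multipliers. Then

$$\dot y=\Psi(y,\theta)+e_1,\qquad\dot\theta=e_2,$$

where $e_1,e_2$ are the discount terms. The map $\Psi$ is $C^1$, and at $X^\star$ it satisfies $\Psi=0$ and $\partial_y\Psi=J$. Its first block is $\dot z$, so $\|e_1\|+\|e_2\|\le C\kappa\|\Psi\|$.

Hence $\|\frac{d}{dt}\Psi-J\Psi\|\le\varepsilon\|\Psi\|$, where $\varepsilon$ can be made arbitrarily small by shrinking $U$ and $\kappa$. A quadratic Lyapunov function for $J$ gives $\|\Psi\|\le Cre^{-\gamma t}$ for some $\gamma>0$. The path of $X$ therefore has length $O(r)$. For small $r$ it never leaves $U$, and it converges exponentially to a point with $\Psi=0$, which is a KKT point. The last claim holds because the set of v-GNEs is closed. ∎

### 3.5 Necessity of Separability

Without the discount, even a range constraint between two robots can prevent convergence.

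**Example 2.** Identify $\mathbb R^2$ with $\mathbb C$, and write $\mathrm i$ for the imaginary unit. Two agents share the constraint $\frac12(|z_1-z_2|^2-1)\le0$ and have the costs

$$f_1=|z_1|^2+\operatorname{Re}\big(\bar z_1(5-\mathrm i)z_2\big),\qquad f_2=|z_2|^2-\operatorname{Re}\big(\bar z_2(5+4\mathrm i)z_1\big).$$

The map $F$ is linear, and $z^\top F(z)=2\|z\|^2+\operatorname{Re}(3\mathrm i\,\bar z_1z_2)\ge\frac12\|z\|^2$. The game is therefore strongly monotone. The undiscounted primal dynamics are

$$\dot z_1=-2z_1-(5-\mathrm i)z_2-\lambda_1(z_1-z_2),\qquad \dot z_2=-2z_2+(5+4\mathrm i)z_1-\lambda_2(z_2-z_1).$$

They are solved by $z_1=e^{2\mathrm it}$ and $z_2=2e^{2\mathrm it}$ with $\lambda_1=12$ and $\lambda_2=1$. The constraint function vanishes along this orbit, so the multipliers do remain constant. The robots circle forever.

The same failure occurs for every smooth nonseparable constraint function. The proof uses the Hopf bifurcation theorem [20] in the following form. Let $\Psi(y,\omega)$ be $C^2$ with $\Psi(0,\omega)=0$. Suppose that the only eigenvalues of $\partial_y\Psi(0,\omega_0)$ on the imaginary axis are a simple nonzero pair, whose real part has nonzero derivative in $\omega$. Then $\dot y=\Psi(y,\omega)$ has nonconstant periodic orbits arbitrarily close to $0$, for suitable $\omega$ close to $\omega_0$.

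**Theorem 2 (Characterization).** *Let $g:\mathbb R^n\to\mathbb R$ be convex and $C^3$. Consider games whose only constraint is $g(z)-d\le0$, held by all agents, with $d>\inf g$. The following are equivalent.*

*(i) $g$ is separable.*

*(ii) Under the undiscounted dynamics, $z(t)$ converges for every such $d$, every strongly monotone quadratic game, and every initial condition.*

*If $g$ is not separable, then some such game has a nonconstant periodic trajectory.*

*Proof of Theorem 2.* Theorem 1 shows that (i) implies (ii). Suppose that $g$ is not separable.

**1. An indefinite direction.** Some mixed second derivative of $g$, taken in coordinates of two different agents, is nonzero on an open set. Call these agents 1 and 2, and list the two coordinates first. The derivative $\partial_1g$ cannot vanish throughout that open set. After a translation, $b=\nabla g(0)$ and $H=\nabla^2g(0)$ therefore satisfy $b_1\ne0$ and $H_{12}\ne0$. Set $d=g(0)$, which exceeds $\inf g$. Put $\beta=(b_1,b_2)$ and $\beta_\perp=(b_2,-b_1)$.

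Choose $\lambda^0_v>0$, and let $\Lambda$ be the diagonal matrix with $\lambda_v^0$ on the coordinates of agent $v$. Let $\Sigma$ be the symmetric part of $\Lambda H$, with leading $2\times2$ block $\Sigma_2$. If $\lambda_1^0/\lambda_2^0$ is large, then

$$\det\Sigma_2=\lambda_1^0\lambda_2^0H_{11}H_{22}-\tfrac14(\lambda_1^0+\lambda_2^0)^2H_{12}^2<0.$$

Choose $\zeta$, not parallel to $\beta_\perp$, with $\zeta^\top\Sigma_2\zeta<0$. Choose $a\ne0$ orthogonal to $\zeta$, so that $a^\top\beta_\perp\ne0$. For small $\varepsilon>0$ and large $\tau$, the matrix $G=\Sigma_2+\varepsilon I+\tau aa^\top$ is negative on $\zeta$ and positive on $\beta_\perp$. Thus $\det G<0$. After multiplying $G$ and all $\lambda_v^0$ by a large common factor, we have

$$G\succ\Sigma_2,\qquad\operatorname{tr}G>0,\qquad\beta_\perp^\top G\beta_\perp>0,\qquad\det G+\|\beta\|^2<0. \tag{14}$$

**2. The game.** Define

$$Q_2=G+\omega\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad Q=\operatorname{diag}(Q_2,\,mI_{n-2}),\qquad F(z)=(Q-\Lambda H)z-\Lambda b.$$

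Each agent's diagonal block of $Q-\Lambda H$ is symmetric, so $F$ is the pseudo-gradient of a quadratic game. The symmetric part of $Q-\Lambda H$ is $\operatorname{diag}(G,mI)-\Sigma$. By a Schur complement, it is positive definite for all large $m$, independently of $\omega$.

For $\lambda_v=\lambda_v^0+\theta$ with $\theta$ small, the undiscounted dynamics read

$$\dot z=-F(z)-(\Lambda+\theta I)\nabla g(z),\qquad\dot\theta=g(z)-d.$$

The origin is an equilibrium with Jacobian $\begin{bmatrix}-Q&-b\\b^\top&0\end{bmatrix}$. Its characteristic polynomial is

$$(s+m)^{n-2}\Big(\chi_\omega(s)+\frac{\|b\|^2-\|\beta\|^2}{s+m}\det(sI+Q_2)\Big), \tag{15}$$

where $\chi_\omega(s)=s^3+a_2s^2+a_1s+a_0$ has the coefficients

$$a_2=\operatorname{tr}G,\qquad a_1=\det G+\|\beta\|^2+\omega^2,\qquad a_0=\beta_\perp^\top G\beta_\perp.$$

**3. The crossing.** By (14), there is $\omega_0>0$ at which $a_1=a_0/a_2>0$. There $\chi_{\omega_0}(s)=(s+a_2)(s^2+a_1)$. At its imaginary roots, implicit differentiation gives $ds/d\omega=-\omega_0/(s+a_2)$, which has negative real part.

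As $m\to\infty$, the second factor in (15) tends to $\chi_\omega(s)$ locally uniformly, together with its first derivatives. For large $m$, the three simple roots therefore persist, and the complex pair crosses the imaginary axis transversally near $\omega_0$. If $n\ge3$, then $n-3$ further eigenvalues equal $-m$. The trace shows that the last one is $-m+O(1)$.

The Hopf theorem now gives a small nonconstant periodic orbit. All multipliers are positive along it, so it also solves the projected dynamics. Its $z$ component is nonconstant, because otherwise $\theta$ would be both affine and periodic, hence constant. ∎

## 4. Merely Monotone Games

Gradient dynamics can cycle in a merely monotone game even without constraints. I combine Algorithm 1 with two known devices: a quadratic penalty, and the Heavy Anchor feedback of Gadjov and Pavel [13]. Agent $v$ keeps a private variable $w_v\in\mathbb R^{n_v}$ and treats $(z_v,w_v)$ as its decision, with the cost

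$$\hat f_v=f_v(z)+\tfrac12\sum_{i\in\mathcal I_v}\max\{0,g^i(z)\}^2+\tfrac12\sum_{j\in\mathcal J_v}\psi^j(z)^2+\tfrac12\|z_v-w_v\|^2. \tag{16}$$

The constraints are unchanged, and $w_v$ is never transmitted.

**Theorem 3 (Monotone Games).** *Let Assumptions 1 and 2 hold. Suppose that $\Omega$ is bounded or that Assumption 3 holds. Run Algorithm 1 with the costs (16), from any initial condition. Then $X(t)$ is bounded, and all its limit points satisfy the KKT system (3) of the original game. In particular, the distance from $z(t)$ to the set of GNEs tends to zero.*

*Proof of Theorem 3.* Let $\varphi=\frac12\sum_i\max\{0,g^i\}^2+\frac12\|\psi\|^2$. The new pseudo-gradient is

$$\hat F(z,w)=\big(F(z)+\nabla\varphi(z)+z-w,\ \ w-z\big).$$

It is monotone and locally Lipschitz. Since $\nabla\varphi=0$ on $\Omega$, the KKT points of the new game are those of the original game, with $w=z$.

**1. Growth.** By convexity of $\varphi$,

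$$(z,w)^\top\hat F(z,w)\ge z^\top F(z)+\varphi(z)-\varphi(0)+\|z-w\|^2.$$

If $F$ satisfies Assumption 3, then so does $\hat F$. Suppose instead that $\Omega$ is bounded. The convex function $\sqrt\varphi$ vanishes exactly on $\Omega$, so it grows at least linearly, and $\varphi$ grows at least quadratically. Since $z^\top F(z)\ge z^\top F(0)$, the map $\hat F$ again satisfies Assumption 3.

**2. Replacing strict monotonicity.** The proof of Theorem 1(a) uses strict monotonicity only once: in Lemma 6(b), to deduce from (12) that the primal trajectory is constant.

In the new game, no constraint involves $w$. The frozen system therefore contains the equation $\dot w=z-w$, and its equilibria satisfy $w^\star=z^\star$. The left side of (12) is then at least $\|z(t)-w(t)\|^2$. Hence (12) forces $z=w$ and $\dot w=0$ on $[0,1]$, so $(z,w)$ is constant. Thus Lemma 6(b) and Theorem 1(a) hold for the new game. ∎

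## 5. Discretization

As in the constant-step schemes of [1], I now handle individual constraints by projection. Agent $v$ is restricted to a set $Z_v$, and $Z=\prod_vZ_v$. In (3), stationarity now means that $-\nabla_{z_v}L_v$ lies in the normal cone of $Z_v$ at $z_v$.

**Assumption 4.** Each $Z_v$ is compact and convex. Some $\hat z$ in the interior of $Z$ satisfies $g(\hat z)<0$ and $\psi(\hat z)=0$.

Algorithm 2 adds the discount to the forward-reflected-backward step of Malitsky and Tam [14], which [15] applied to semi-decentralized equilibrium seeking. Let $\kappa^i=0$ for separable constraints, and let $\kappa^i=\kappa$ otherwise. Write $G_v(k)=\nabla_{z_v}L_v(z(k),\lambda_v(k),\nu_v(k))$.

> **Algorithm 2: Constant-step discretization for each agent $v$**
>
> **Input:** a common step $\alpha>0$, $z_v(0)\in Z_v$, $\nu_v(0)$, and $\lambda_v(0)\ge0$. Set $\ell^i(0)=1$. Values at $k=-1$ equal those at $k=0$.
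>
> For $k=0,1,\dots$, with $i\in\mathcal I_v$ and $j\in\mathcal J_v$:
>
> 1. $z_v(k+1)=P_{Z_v}\big[z_v(k)-\alpha\,(2G_v(k)-G_v(k-1))\big]$.
> 2. Exchange the new decisions with the neighbors.
> 3. $\nu^j_v(k+1)=\nu^j_v(k)+\alpha\,\big(2\psi^j(z(k))-\psi^j(z(k-1))\big)$.
> 4. $\ell^i(k+1)=\ell^i(k)+\kappa^i\,\|z^i(k+1)-z^i(k)\|$.
> 5. $\lambda_v^i(k+1)=\dfrac{\ell^i(k)}{\ell^i(k+1)}\max\big\{0,\ \lambda_v^i(k)+\alpha\,\big(2g^i(z(k))-g^i(z(k-1))\big)\big\}$.

With nonlinear constraints, the primal–dual operator is not globally Lipschitz. The proof therefore establishes a bound on the multipliers that does not depend on the step size.

**Theorem 4 (Constant Step Size).** *Let Assumptions 1 and 4 hold, and fix $\kappa>0$ and $R_0>0$. There is $\alpha_0>0$ such that the following holds whenever $0<\alpha\le\alpha_0$ and all initial multipliers are at most $R_0$ in absolute value. The iterates $X(k)$ of Algorithm 2 are bounded, and all their limit points are KKT points. If the game is strictly monotone, then $z(k)$ converges to a GNE.*

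*Proof of Theorem 4.* Take $\alpha\le1$. Constants $C$ depend only on the game, $\kappa$, and $R_0$. Constants $C_R$ may also depend on a radius $R$ chosen below.

**1. Reduction.** Define $\lambda^i$, $\Delta_v^i$, $\nu$, and $F_k$ as in Section 3.2, with $\nu(0)=0$. The map $\max\{0,\cdot\}$ is nondecreasing and 1-Lipschitz, so $\ell^i\Delta^i_v$ is nonnegative and nonincreasing. Put

$$\epsilon^i(k)=\frac{\ell^i(k+1)}{\ell^i(k)}-1\le\kappa\,\|z(k+1)-z(k)\|.$$

For a nonseparable constraint, either $\ell^i$ is bounded and $z^i(k)$ converges, or $\ell^i\to\infty$ and $\Delta^i_v\to0$. Since $Z$ is compact, it follows that $\epsilon^i(k)\to0$ and that $F_k\to\bar F$ uniformly on $Z$, with $\bar F-F$ monotone.

Define $M$ by (9), now on $K=Z\times\mathbb R^p_{\ge0}\times\mathbb R^o$. The reduced iterates $x_k=(z_k,\lambda_k,\nu_k)$ satisfy

$$x_{k+1}=P_K\big[x_k-\alpha\,(2M(x_k)-M(x_{k-1})+e_k)\big]. \tag{17}$$

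The $z$ block of $e_k$ is $2(F_k-\bar F)(z_k)-(F_{k-1}-\bar F)(z_{k-1})$, and its $\nu$ block is zero. Its $\lambda$ entries are $\epsilon^i(k)\lambda^i_{k+1}/\alpha\ge0$, because $a=\max\{0,b\}/(1+\epsilon)$ implies $a=\max\{0,b-\epsilon a\}$.

Let $\mu_k=(\lambda_k,\nu_k)$ and $K_R=\{x\in K\mid\|\mu\|\le R\}$. The deviations never exceed their initial values, so the update rules give the following bounds.

- $\|F_k\|$ and $\|\bar F\|$ are at most $C$ on $Z$, and $M$ is $C_R$-Lipschitz on $K_R$.
- $\|\mu_{k+1}\|\le\|\mu_k\|+\alpha C$ and $\|\nu_{k+1}-\nu_k\|\le\alpha C$.
- If $x_k,x_{k-1}\in K_R$, then $\|x_{k+1}-x_k\|\le\alpha C_R$.

**2. Energy inequality.** Following [14], define

$$\mathcal E(x,x^-;\hat x)=\|x-\hat x\|^2-2\alpha\,(M(x)-M(x^-))^\top(x-\hat x)+\tfrac12\|x-x^-\|^2.$$

Assume that $\alpha C_R\le1/4$. Let $x,x^-\in K_R$ and $\hat x\in K$, and let $x^+$ be given by (17) with error $e$. The projection inequality is

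$$\|x^+-\hat x\|^2\le\|x-\hat x\|^2-\|x^+-x\|^2-2\alpha\,(2M(x)-M(x^-)+e)^\top(x^+-\hat x).$$

Write $2M(x)-M(x^-)=M(x^+)-(M(x^+)-M(x))+(M(x)-M(x^-))$, and use

$$2\alpha\,\big|(M(x)-M(x^-))^\top(x^+-x)\big|\le\tfrac14\|x-x^-\|^2+\tfrac14\|x^+-x\|^2.$$

Together with monotonicity of $M$, this gives

$$\mathcal E(x^+,x;\hat x)\le\mathcal E(x,x^-;\hat x)-\tfrac14\|x^+-x\|^2-\tfrac14\|x-x^-\|^2-2\alpha\,(M(\hat x)+e)^\top(x^+-\hat x). \tag{18}$$

**3. Boundedness.** Suppose that $k_1$ is the first index with $\|\mu_{k_1}\|>R$, and let $k_0=k_1-\lceil1/\alpha\rceil$. If $R$ is large, Step 1 gives $k_0\ge0$. It also gives $\|\mu_k\|\ge R-C$ and $\|\nu_k-\nu_{k_1}\|\le C$ for $k_0\le k\le k_1$.

Fix a closed ball in $Z$, centered at $\hat z$, on which $g<0$. Let $y$ minimize $\nu_{k_1}^\top\psi$ over this ball. Since $\psi(z)=A(z-\hat z)$ and $\nu_0=0$, the vector $\nu_{k_1}$ lies in the range of $A$. Hence there is $\eta>0$, depending only on the constraints, such that $g^i(y)\le-\eta$ and $\nu_{k_1}^\top\psi(y)\le-\eta\|\nu_{k_1}\|$. With $\hat x=(y,0,0)$ and $k_0<k\le k_1$,

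$$(M(\hat x)+e_{k-1})^\top(x_k-\hat x)\ge-C-\lambda_k^\top g(y)-\nu_k^\top\psi(y)\ge\eta R-C.$$

Let $\mathcal E_k=\mathcal E(x_k,x_{k-1};\hat x)$. When $\eta R\ge C$, summing (18) gives $\mathcal E_{k_1}-\mathcal E_{k_0}\le-2(\eta R-C)$.

On the other hand, the iterates up to $k_1$ lie in $K_{R+C}$. By Step 1, $\mathcal E_k$ differs from $\|z_k-y\|^2+\|\mu_k\|^2$ by at most $\alpha^2C_R$ for $k\le k_1$. Since $\|\mu_{k_1}\|>\|\mu_{k_0}\|$,

$$\mathcal E_{k_1}-\mathcal E_{k_0}\ge-(\operatorname{diam}Z)^2-\alpha^2C_R.$$

Choose first $R$ large and then $\alpha_0$ small. The two bounds then contradict each other. Thus $x_k\in K_R$ for all $k$, and consequently $e_k\to0$.

**4. Convergence.** Let $S$ be the solution set of $VI(K,M)$. It is nonempty as in Lemma 6(a), by compactness of $Z$ and Assumption 4. Let $T(x,x^-)=(x^+,x)$ be the step (17) with zero error, and define

$$\begin{aligned}V(x,x^-)&=\inf_{\hat x\in S}\mathcal E(x,x^-;\hat x)\\&=\operatorname{dist}\big(x-\alpha(M(x)-M(x^-)),S\big)^2-\alpha^2\|M(x)-M(x^-)\|^2+\tfrac12\|x-x^-\|^2.\end{aligned}$$

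This function is continuous on $K\times K$. On $K_R\times K_R$ it is at least $\frac34\operatorname{dist}(x,S)^2+\frac14\|x-x^-\|^2$.

For $\hat x\in S$ we have $M(\hat x)^\top(x^+-\hat x)\ge0$. Hence (18) gives $V\circ T\le V$ on $K_R\times K_R$. Equality requires $x^+=x=x^-$, in which case $x\in S$ and $V=0$. Lemma 1 now gives $\operatorname{dist}(x_k,S)\to0$ and $x_{k+1}-x_k\to0$.

The deviations converge, so $X(k+1)-X(k)\to0$ as well. Pass to the limit in Lines 1, 3, and 5 along any convergent subsequence. The limit satisfies

$$z_v=P_{Z_v}[z_v-\alpha\nabla_{z_v}L_v],\qquad\psi(z)=0,\qquad\lambda_v^i=\max\{0,\lambda_v^i+\alpha g^i(z)\},$$

which is the KKT system. Under strict monotonicity, (10) shows that all points of $S$ have the same primal part, so $z(k)$ converges. ∎

## 6. Conclusion and Discussion

Multiplier exchange is not needed for global convergence under convex shared constraints. For separable constraints, the deviations between private multipliers perturb the game in a monotone way, and the dynamics of [1] converge as they stand. For nonseparable constraints, the deviations can sustain oscillations. Discounting the multipliers by the distance traveled removes these oscillations and keeps every KKT point as an equilibrium.

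### 6.1 Future Work

The global results are asymptotic, and a rate is proved only near regular equilibria. For merely monotone games, I prove convergence to the set of GNEs, not to a single point. The discount requires the agents holding a constraint to start measuring its path length at the same time. Finally, the threshold $\alpha_0$ depends on global data and on a bound for the initial multipliers, so a local rule for choosing the step would be useful.
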